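# On Sampling, Suppression, and Symmetry: Or, Every Tuple Gets a Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does random sampling turn safe $k$-anonymization into a differentially private algorithm? Li, Qardaji, and Su proved that it does through a case analysis of binomial likelihood ratios. We give a three-paragraph proof of their theorem, with the same $\delta$ and over the same range of parameters. We pad the group of tuples that resemble a given tuple with dummies, and observe that the output treats all members of the padded group alike unless too many of them are sampled. Both privacy inequalities then follow from one averaging step, and no binomial probability is evaluated or estimated. The argument also applies to crowd-blending algorithms.

## 1. Introduction

Consider a curator who samples a dataset, generalizes each sampled tuple by a fixed rule, and publishes the generalized tuples that occur at least $k$ times. Li, Qardaji, and Su [7, Theorem 5] showed that this procedure satisfies $(\epsilon,\delta)$-differential privacy although it adds no noise. Their theorem connects $k$-anonymity [9] with differential privacy [3, 4].

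We ask whether the theorem can be derived directly from the intuition behind it, that a tuple hides in a crowd. The original proof computes the likelihood ratio of each output, treats suppressed and published counts separately, finds the counts for which the ratio is too large, and maximizes their probability over two ranges of group sizes. The shortest later argument we know, by Bharadwaj and Cormode [1], also uses the likelihood ratio and the two ranges.

The obstacle to a direct proof is that a rare tuple has no crowd. We give it one made of dummies, which exist only in the analysis. A suppressed tuple and a dummy leave the same trace in the output, namely none.

This paper makes two contributions.

- We prove the theorem of [7] from the definitions, using only symmetry and averaging. The expression for $\delta$ appears directly, as the chance that too much of a crowd is sampled.
- We show that nothing is lost by this route. It recovers the output-by-output guarantee obtained inside the original proof, and it extends to the crowd-blending algorithms of Gehrke et al. [5].

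Section 2 fixes the privacy definitions. Section 3 contains the proof and its consequences. Section 4 compares it with earlier work, and Section 5 concludes. The appendix proves two supplementary results, neither of which is needed for the main theorem.

## 2. Differential Privacy Under Sampling

A dataset is a finite multiset of tuples, and repeated tuples are sampled separately. For $t\in D$, let $D_{-t}$ be $D$ with that one copy of $t$ removed. As in [7], the neighboring pairs are $D$ and $D_{-t}$, in either order.

**Definition 1 ($(\epsilon,\delta)$-DP [3, 4]).** An algorithm $\mathcal A$ satisfies $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$$
for all neighbors $D,D'$ and all sets $O$ of outputs. The case $\delta=0$ is called $\epsilon$-DP.

**Definition 2 ($(\beta,\epsilon,\delta)$-DPS [7]).** Let $\mathcal A^\beta$ select each input tuple independently with probability $\beta$ and run $\mathcal A$ on the selected tuples. We say that $\mathcal A$ satisfies $(\beta,\epsilon,\delta)$-DPS if $\mathcal A^\beta$ satisfies $(\epsilon,\delta)$-DP.

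The guarantee is trivial when $\delta\ge\beta$, and [7] reserves the term for $\delta<\beta$. That convention concerns only the choice of parameters and plays no role in the original proof or in ours, so we omit it.

## 3. Safe $k$-Anonymization Meets Symmetry

### 3.1 Safe $k$-Anonymization

Let $g$ be a mapping on tuples and $k\ge1$ an integer. The procedure $\mathsf{Apply}(g,D,k)$ forms the multiset of values $g(u)$ for $u\in D$, suppresses every value that occurs fewer than $k$ times, and returns the remaining multiset.

**Definition 3 (Strongly-safe $k$-anonymization [7]).** An algorithm is a strongly-safe $k$-anonymization algorithm if it has the form $\mathcal A(D)=\mathsf{Apply}(g,D,k)$ for a mapping $g$ that does not depend on $D$.

### 3.2 Privacy of Strongly-Safe $k$-Anonymization

**Theorem 1 (Li, Qardaji, and Su).** *Let $0<\beta<1$ and $\epsilon\ge-\ln(1-\beta)$, and put*
$$\gamma=1-(1-\beta)e^{-\epsilon},\qquad m=\left\lceil \frac k\gamma-1\right\rceil,\qquad \delta=d(k,\beta,\epsilon)=\max_{n\ge m}\Pr[\mathrm{Bin}(n,\beta)>\gamma n].$$
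*Then every strongly-safe $k$-anonymization algorithm $\mathcal A$ satisfies $(\beta,\epsilon,\delta)$-DPS.*

**Proof.** Fix $D$, $t\in D$ and $O$, and write $Z=\Pr[\mathcal A^\beta(D)\in O]$ and $X=\Pr[\mathcal A^\beta(D_{-t})\in O]$. Let the *crowd* $C$ consist of the tuples $u\in D$ with $g(u)=g(t)$. If there are fewer than $m$, add dummies to $C$ until there are $m$. Select each tuple of $D$ and each dummy independently with probability $\beta$, and let $S$ be the output of $\mathcal A$ on the selected tuples of $D$. Let $n=|C|$, let $J$ be the number of selected members of $C$, and let
$$E=\{S\in O\ \text{ and }\ J\le\gamma n\}.$$
Since $n\ge m$, the definition of $\delta$ gives $\Pr[E]\ge Z-\delta$.

The event $E$ depends on the selection within $C$ only through $J$. Indeed, that selection affects only the number of copies of $g(t)$ in $S$. Without dummies, this number is a function of $J$. With dummies, it is zero whenever $J\le\gamma n$, because $\gamma n=\gamma m<k$. By symmetry, then, $\Pr[E,\ u\text{ not selected}]$ is the same for all $u\in C$. On $E$, at least a fraction $1-\gamma$ of $C$ is not selected, so averaging over $u$ shows that this common value is at least $(1-\gamma)\Pr[E]$.

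Taking $u=t$, we obtain
$$Z\ \ge\ \Pr[S\in O,\ t\text{ not selected}]\ \ge\ (1-\gamma)\Pr[E]\ \ge\ (1-\gamma)(Z-\delta).\tag{1}$$
The second term equals $(1-\beta)X$. Divide by $1-\beta$, which is at least $e^{-\epsilon}$ and equals $e^\epsilon(1-\gamma)$. The result is
$$e^\epsilon Z\ \ge\ X\ \ge\ e^{-\epsilon}(Z-\delta),$$
and these are the two required inequalities. $\square$

The original proof gives slightly more than its theorem states: the bound $e^{\pm\epsilon}$ holds for each individual output outside a set of probability at most $\delta$. This too follows from (1), as Appendix A.1 shows.

**Corollary 2.** *In the setting of Theorem 1, fix $D$ and $t\in D$. There is a set $B$ of outputs, of probability at most $\delta$ under both $\mathcal A^\beta(D)$ and $\mathcal A^\beta(D_{-t})$, such that the two probabilities of each output $s\notin B$ are within a factor $e^\epsilon$ of each other.*

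### 3.3 Beyond Strongly-Safe $k$-Anonymization

Li et al. also let a private algorithm choose the mapping [7, Theorem 6]. In their calculation, the mapping is drawn from the full dataset, independently of the sampling. We state the result in that form.

**Corollary 3.** *Let $\mathcal M$ be an $\epsilon_1$-DP algorithm that outputs a mapping, let $0<\beta<1$, and let $\epsilon\ge\epsilon_1-\ln(1-\beta)$. Draw $g\leftarrow\mathcal M(D)$, independently sample $T$ from $D$ at rate $\beta$, and publish $\mathsf{Apply}(g,T,k)$. This procedure satisfies $(\epsilon,\delta)$-DP with $\delta=d(k,\beta,\epsilon-\epsilon_1)$.*

**Proof.** Fix neighbors $D,D'$ and a set $O$. For a fixed $g$, let $p(g)$ and $p'(g)$ be the probabilities of an output in $O$ on the two datasets. Theorem 1 and then the privacy of $\mathcal M$ give
$$\mathbb E_{g\leftarrow\mathcal M(D)}\,p(g)\ \le\ e^{\epsilon-\epsilon_1}\,\mathbb E_{g\leftarrow\mathcal M(D)}\,p'(g)+\delta\ \le\ e^{\epsilon}\,\mathbb E_{g\leftarrow\mathcal M(D')}\,p'(g)+\delta.\qquad\square$$

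Our proof needs no formula for the output distribution, so it also works when the symmetry is approximate. Write $U\approx_\eta V$ if $\Pr[U\in O]$ and $\Pr[V\in O]$ are within a factor $e^\eta$ of each other for every $O$.

**Definition 4 (Crowd-blending [5]).** Fix an algorithm $\mathcal A$ and $\eta\ge0$. A tuple $t$ *blends with* $u$ if $\mathcal A(T)\approx_\eta\mathcal A(T')$ whenever $T'$ arises from $T$ by replacing $t$ with $u$. The algorithm is $(k,\eta)$-crowd-blending if, for every $T$ and $t\in T$, either $t$ blends with at least $k$ tuples of $T$ (itself included), or $\mathcal A(T)\approx_\eta\mathcal A(T_{-t})$.

**Theorem 4.** *For $0<\beta<1$ and $\epsilon\ge-\ln(1-\beta)$, every $(k,\eta)$-crowd-blending algorithm satisfies $(\beta,\ \epsilon+\eta,\ d(k,\beta,\epsilon))$-DPS.*

Only the symmetry step changes; Appendix A.2 gives the details.

### 3.4 Remarks on the Proof

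Each quantity in Theorem 1 has a meaning in the proof. The number $\gamma$ is the largest fraction of a crowd that may be sampled if the chance that $t$ was left out is to fall from $1-\beta$ by no more than a factor $e^\epsilon$. The number $m$ is the size of the largest crowd in which sampling at most that fraction guarantees suppression. The error $\delta$ is the worst-case chance that a crowd of size at least $m$ exceeds the fraction.

Two choices account for the simplification. First, we average over an event instead of comparing individual outputs. This removes the likelihood ratio, the separate estimate for a suppressed count, and the need to bound a failure probability on the second dataset. Second, we pad the crowd before taking any probabilities. This removes the two-range maximization of binomial tails and its monotonicity argument. All that remains of the distinction between rare and common tuples is the observation that $\gamma m<k$.

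## 4. Related Work

Theorem 1 and Corollaries 2 and 3 are results of Li, Qardaji, and Su [7]; our contribution to them is the proof. For a group of $n$ tuples, they compute the ratio $n(1-\beta)/(n-j)$ at a published count $j$, and bound a ratio of binomial distribution functions at a suppressed count. They then compare the failure probabilities on the two datasets and maximize over $n$. Our averaging step takes the place of their ratio identity. Bild, Kuhn, and Prasser [2] built a practical anonymization algorithm on this approach.

Bharadwaj and Cormode [1] analyze the same mechanism under the name sample-and-threshold, with the same condition on $\epsilon$ and the same $\gamma$. They establish the likelihood ratio as a lemma, solve for the counts that violate the privacy bound, and split according to whether $n\le k/\gamma$. Monotonicity and the Chernoff–Hoeffding inequality then give a closed-form $\delta$ in place of the exact tail $d(k,\beta,\epsilon)$.

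Gehrke, Hay, Lui, and Pass [5] introduced crowd-blending privacy. They proved, with different parameters, that sampling turns it into differential privacy and even into zero-knowledge privacy, a stronger notion that we do not address. The idea of exchanging a tuple with another member of its crowd comes from their work. Their proof has separate lemmas for individuals who blend with many others and with few. Dummies merge these cases, since deleting a tuple is the same as exchanging it with a dummy.

Conditioning on whether $t$ is selected is the standard first step in privacy amplification by sampling [6, 7]. The interpretation of DPS through an adversary's posterior belief about membership was developed by Li et al. [8]. We are not aware of an earlier proof that pads the crowd and averages over it.

## 5. Conclusions

We have derived the privacy of sampled, safe $k$-anonymization directly from the principle of hiding in a crowd. After padding, every tuple has a crowd of size at least $m$. Except with probability at most $\delta$, a fraction at least $1-\gamma$ of that crowd is left out of the sample, and the output does not reveal which members those are. This observation yields the theorem of Li, Qardaji, and Su with its exact parameters.

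## Appendix A. Proofs

Both proofs use the notation from the proof of Theorem 1. We write $T$ for the selected tuples of $D$, so that $S=\mathcal A(T)$.

### A.1 Proof of Corollary 2

**Corollary 2 (restated).** *Outside a set $B$ of probability at most $\delta$ under both $\mathcal A^\beta(D)$ and $\mathcal A^\beta(D_{-t})$, the two probabilities of each output are within a factor $e^\epsilon$.*

**Proof.** Let $S'$ be the output on $T$ after $t$ is deleted, if it was selected. Then $S'$ is distributed as $\mathcal A^\beta(D_{-t})$. Let $B$ be the set of outputs with more than $\gamma n$ copies of $g(t)$. Each of the events $S\in B$ and $S'\in B$ implies $J>\gamma n$, and so has probability at most $\delta$.

Now take $O=\{s\}$ for an output $s\notin B$. We already have $X\le e^\epsilon Z$. If $s$ has no copy of $g(t)$, then $S=s$ implies $S'=s$, so $Z\le X$. Otherwise $s$ has $j$ copies with $k\le j\le\gamma n$. Then $n>m$, there are no dummies, and $S=s$ implies $J=j$. Hence $\Pr[E]=Z$, and the middle inequality of (1) gives $Z\le e^\epsilon X$. $\square$

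### A.2 Proof of Theorem 4

**Theorem 4 (restated).** *For $0<\beta<1$ and $\epsilon\ge-\ln(1-\beta)$, every $(k,\eta)$-crowd-blending algorithm satisfies $(\beta,\ \epsilon+\eta,\ d(k,\beta,\epsilon))$-DPS.*

**Proof.** Let $C$ consist of the tuples of $D$ that blend with $t$, padded to size $m$ if necessary. Define $n$, $J$ and $E$ as before, so that $\Pr[E]\ge Z-\delta$.

Fix $u\in C$. Exchanging the roles of $t$ and $u$ is a bijection from the selections that omit $u$ to those that omit $t$. It preserves both $J$ and the probability of the selection. On a selection that omits $u$ and has $J\le\gamma n$, it changes the probability of an output in $O$ by a factor of at most $e^\eta$:

- If $t$ is not selected, nothing changes.
- If $t$ is selected and $u\in D$, then $t$ is replaced by a tuple with which it blends.
- If $t$ is selected and $u$ is a dummy, then $t$ is deleted from $T$. Here $t$ blends with at most $J\le\gamma m<k$ tuples of $T$, so $\mathcal A(T)\approx_\eta\mathcal A(T_{-t})$.

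Thus $\Pr[E,\ t\text{ not selected}]\ge e^{-\eta}\Pr[E,\ u\text{ not selected}]$. Averaging over $u\in C$ gives, in place of (1),
$$Z\ \ge\ (1-\beta)X\ \ge\ e^{-\eta}(1-\gamma)(Z-\delta).$$
Therefore $X\le e^\epsilon Z$ and $Z\le e^{\epsilon+\eta}X+\delta$. $\square$
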